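\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\Nin}{\mathcal N_{in}}
\newcommand{\ext}{\operatorname{ext}}

\title{Fully Asynchronous Stopping in Distributed Averaging over Anonymous Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper settles whether anonymous nodes that broadcast over a directed network can compute an average and \emph{stop} when no bound on the delays is available. A node knows its out-degree but not its in-degree, so it cannot tell a slow in-neighbor from an absent one. We use push-sum weights to certify that no link has been missed. Given only a bound $N$ on the network size, our deterministic algorithm halts with the exact average under arbitrary finite delays, within $4N$ times the unknown largest delay. This time is optimal up to a constant factor, even when the size is known, the degrees are at most two and the diameter is logarithmic. A diameter bound alone does not permit stopping. Finally, over time-varying networks with unknown delays, the nodes can commit to the exact average in linear time, but no algorithm lets them all halt.
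\end{abstract}

\section{Introduction}

Distributed averaging asks the nodes of a network to compute the mean of their local values, and is a basic step in distributed estimation, optimization and learning. Over directed networks the standard method is push-sum \cite{kempe}, in which a node divides its state by its out-degree, broadcasts it, and adds up what it receives. The method needs no identifiers or acknowledgments, and it converges under bounded delays even if the bound is unknown \cite{hc}.

Knowing when to stop is harder. The stopping rules in \cite{yadav,prakash} compare the largest and smallest estimates over a time window, whose length is computed from a bound on the diameter and, if there are delays, a bound on the delays. Finite-time methods recover the exact limit from finitely many iterates \cite{sundaram}, and their extension to digraphs treats delays that are constant or have a known bound \cite{charalambous}. Thus a quantity that the iteration does not need is required to end it.

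The classical remedies for unbounded delays use information that push-sum nodes lack. A synchronizer waits for one message on each incoming link \cite{awerbuch}, so it must know how many there are. Termination detection by credit recovery returns the credit to a controller \cite{mattern}. The protocols for anonymous digraphs in \cite{langberg} use a root, a terminal, and different messages on different outgoing links. With identifiers, nodes could flood their neighbor lists until every out-degree is accounted for, but anonymous nodes cannot tell two equal reports from one report heard twice.

In the theory of anonymous networks, some global knowledge is needed to stop \cite{angluin}, and out-degrees are needed to average by broadcast \cite{ht}. Di Luna and Viglietta \cite{dv} recently showed that, with a known number of leaders, the $n$ nodes of a time-varying digraph can count and halt in $2n-1$ \emph{synchronous} rounds. For asynchronous networks, Viglietta \cite[Section 3.6]{viglietta} gives an algorithm whose output stabilizes without any node knowing when. He observes that termination is impossible in his model, where the links themselves may be absent for an unknown time. To our knowledge, it has been open whether stopping is possible when the links form a strongly connected digraph and only the delays are unknown, even if the digraph is fixed.

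In this work, we answer this question in a fully asynchronous model like the one for which Sha, Zhang, You, Zhang and Ba\c{s}ar \cite{sha} developed a push-pull augmented graph approach to policy evaluation, building on \cite{nedic}. Their nodes update at any time from buffers of unlabeled messages. Their analysis stores undelivered mass at virtual nodes, which makes the push matrix column-stochastic, and then rescales this matrix by the push-sum weights into an averaging (pull) matrix. Our stopping test, which we state in their terms, resembles this relation in the opposite direction. Row-stochasticity can be checked locally, one row per node. If it holds for the messages that were actually used, then the push matrix is column-stochastic \emph{without} its virtual nodes, so no message is missing.

Our contributions are the following.
\begin{enumerate}[(a)]
\item We design an asynchronous push-pull stopping algorithm (APP-STOP) that halts with the exact average in $\mathcal O(N)$ delays, with no delay bound. It also certifies every in-degree, and hence yields a synchronizer for this model.
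\item We prove a matching $\Omega(N)$ lower bound on networks of bounded degree and diameter $\mathcal O(\log N)$. It also holds for the maximum, for which not knowing the delay is therefore exponentially costly. With a diameter bound alone, stopping is impossible.
\item By adapting an argument of \cite{dv}, we replace the size bound with leaders and allow time-varying networks. For the latter, we prove that committing to an output is possible but halting is not.
\end{enumerate}

Section \ref{s2} formulates the problem. Section \ref{s3} presents APP-STOP and states all the results. Section \ref{s4} constructs the augmented digraphs and proves that the stopping test is sound. Section \ref{s5} works through an example, and Section \ref{s6} concludes. The remaining proofs are in Appendices \ref{A}--\ref{D}.

We use the following notation. (1) $\mathbf 1$ is the all-ones vector. (2) A nonnegative matrix $A$ is row-stochastic when $A\mathbf 1=\mathbf 1$, and column-stochastic when $A^{\mathsf T}$ is row-stochastic. (3) Logarithms have base two.

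\section{Problem formulation}\label{s2}

\subsection{Fully asynchronous anonymous networks}

Let $\cG=(\cV,\cE)$ be a digraph with $n$ nodes, diameter $D$, no parallel links, and a self-loop at each node. Node $i$ has in-neighbor set $\Nin^i$ and out-degree $d_i$, both including the self-loop. It holds an input $x_i\in\mathbb R^p$.

All nodes run the same deterministic algorithm. Node $i$ knows $x_i$ and $d_i$. It has no identifier and does not know $|\Nin^i|$. In an \emph{update}, it reads the multiset of messages that have arrived, changes its state, and may broadcast. A broadcast sends the same message to all out-neighbors. A message does not reveal its sender or its link, and messages may overtake each other.

\begin{assum}\label{a1}
\begin{enumerate}[(a)]
\item $\cG$ is strongly connected.
\item Every node keeps updating until it halts, and only finitely many updates occur in any bounded time interval. Every message is eventually read, exactly once, unless its receiver halts first.
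\end{enumerate}
\end{assum}

\begin{assum}\label{a2}
All nodes know the same integer $N\ge\max\{n,2\}$.
\end{assum}

An execution has \emph{latency} $b$ if every node makes its first update by time $b$, and within time $b$ after a message is sent, it is read or its receiver has halted. The latency is used only to measure time, and no node knows it.

\subsection{Distributed stopping over networks}

The goal is that every node outputs $\bar x=\frac1n\sum_i x_i$ and \emph{halts}, after which it neither reads nor sends.

Our lower bounds for fixed networks hold for an easier \emph{gap problem}. The inputs lie in $\{0,1\}$, and every node must halt. The output must be $0$ if all inputs are $0$, and $1$ if at least one third of the inputs are $1$. Computing the maximum, or the average with error below $1/6$, solves the gap problem.

\section{The APP-STOP and optimal stopping time}\label{s3}

\subsection{The APP-STOP}

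Let $H=2N-2$ and $T=3N-2$. For numbers $s^0,\ldots,s^H$, consider the linear system
\begin{equation}\label{ext}
\sum_{r=0}^{N-1}\beta_r=1,\qquad \sum_{r=0}^{N-1}\beta_r s^{t+r}=\sigma\quad(0\le t\le N-1)
\end{equation}
in the unknowns $\beta_0,\ldots,\beta_{N-1},\sigma$. If it is solvable and all solutions have the same $\sigma$, set $\ext(s^0,\ldots,s^H)=\sigma$. Otherwise $\ext$ is undefined. It acts on vectors coordinatewise. This is a form of the finite-time extrapolation in \cite{sundaram,charalambous}.

\begin{algorithm}[t]
\caption{APP-STOP at node $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $c_i\leftarrow0$, $e_i\leftarrow0$, and broadcast \textsc{hello}.
\LOOP
\STATE Collect arriving messages in a buffer until the next update.
\STATE Remove the \textsc{hello} messages from the buffer, let $h$ be their number, and set $c_i\leftarrow c_i+h$.
\STATE Let $e$ be the maximum of $e_i+\min\{h,1\}$ and all epoch stamps in the buffer.
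\IF{$e>e_i$}
\STATE Set $e_i\leftarrow e$, $t\leftarrow0$, $(y_i^0,w_i^0)\leftarrow(x_i,1)$, and become unblocked.
\STATE Broadcast $(y_i^0,w_i^0)/d_i$ with stamp $(e_i,0)$.
\ENDIF
\WHILE{$c_i\ge1$, $i$ is unblocked, and at least $c_i$ messages have stamp $(e_i,t)$}
\STATE Set $t\leftarrow t+1$, and let $(y_i^t,w_i^t)$ be the sum of any $c_i$ of these messages.
\STATE If $t=H$, replace $(y_i^H,w_i^H)$ by $\ext\big((y_i^0,w_i^0),\ldots,(y_i^H,w_i^H)\big)$. Become blocked if this is undefined or the new $w_i^H$ is not positive.
\STATE If $t>H$ and $w_i^t\ne w_i^H$, become blocked.
\STATE If unblocked and $t<T$, broadcast $(y_i^t,w_i^t)/d_i$ with stamp $(e_i,t)$.
\STATE If unblocked and $t=T$, output $y_i^H/w_i^H$ and halt.
\ENDWHILE
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The method is given in Algorithm \ref{alg}. Node $i$ uses the number $c_i$ of \textsc{hello} messages received so far as a guess of its in-degree. When the guess grows, it starts a new \emph{epoch}, which the other nodes join. Restarting with increasing stamps is a classical device \cite{finn}. Within an epoch, the node runs $H$ \emph{levels} of push-sum, jumps to the extrapolated limit, and checks for $N$ more levels that its weight does not move.

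The difficulty is that a \textsc{hello} may be late for an arbitrarily long time. Meanwhile some guess is too small, and the messages used by that node may come from a different subset of its in-neighbors at each level. The iteration is then neither conservative nor time-invariant, and the extrapolated value has no meaning. Section \ref{s4} shows that no node can pass the last $N$ levels of such an epoch.

\subsection{Optimal stopping time}

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a2}, every node $i$ running Algorithm \ref{alg} halts with output $\bar x$ and with $c_i=|\Nin^i|$. It makes at most $3N|\cE|$ broadcasts, whatever the delays. If the execution has latency $b$, all nodes halt by time $(3N+D)b<4Nb$.
\end{theorem}

Once a node knows its in-degree, it can stamp messages with round numbers and wait for that many messages per round, as in \cite{awerbuch}. Each round then takes time at most $b$, which gives the following.

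\begin{corollary}
Under Assumptions \ref{a1}--\ref{a2}, $K$ rounds of any synchronous broadcast algorithm on $\cG$ can be simulated exactly. With latency $b$, the simulation ends by time $(3N+D+K)b$.
\end{corollary}

\begin{remark}
A message consists of a stamp and $p+1$ numbers, and arithmetic is exact. The equality test involves only the weights. These are rationals of bit length polynomial in $N$, by Cramer's rule and because their denominators before extrapolation divide $(N!)^H$.
\end{remark}

The next theorem shows that the size bound cannot be replaced by a diameter bound, either as an assumption or in the running time. In the \emph{lock-step} execution, all nodes update at times $0,1,2,\ldots$, and every message is read one time unit after it is sent. Its latency is $1$.

\begin{theorem}\label{t2}
Consider algorithms that must be correct in every execution of finite latency.
\begin{enumerate}[(a)]
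\item No algorithm solves the gap problem on all digraphs of diameter at most $2$.
\item For every $N\ge1536$ there is $n\in[N/3,N]$ with the following property. Let $\mathcal F$ be the family of digraphs with exactly $n$ nodes, diameter at most $22\log n$, and in- and out-degrees at most $2$ apart from self-loops. Every algorithm that solves the gap problem on $\mathcal F$ takes time more than $n/8$ in the lock-step execution on some member of $\mathcal F$.
\end{enumerate}
\end{theorem}

Hence the optimal stopping time is $\Theta(Nb)$. If the nodes knew that the execution was lock-step, flooding would compute the maximum on $\mathcal F$ in $22\log n$ steps. The proof shows that the possibility of a single slow link raises this to $\Omega(n)$.

\subsection{Leaders and time-varying networks}

The size bound can be exchanged for \emph{leaders}. Here each node knows whether it is a leader, and all nodes know the number $\ell\ge1$ of leaders. We also consider the following time-varying model, whose synchronous case $b=1$ is studied in \cite{dv}.

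\begin{assum}\label{a3}
All nodes update at ticks $k=0,1,2,\ldots$. A broadcast at tick $k$ follows the links of an arbitrary strongly connected digraph $\cG^k$ on $\cV$, and each node learns its out-degree in $\cG^k$. The message is read at one of the ticks $k+1,\ldots,k+b$, where the integer $b$ is unknown.
\end{assum}

\begin{theorem}\label{t3}
\begin{enumerate}[(a)]
\item Under Assumption \ref{a1}, with leaders and no size bound, all nodes can output $\bar x$ and $n$ and halt. With latency $b$, they halt by time $(2n+D+1)b$.
\item Under Assumption \ref{a3}, every node can irrevocably output $\bar x$ while continuing to run. It does so by tick $(N+n-1)b$ under Assumption \ref{a2}, and by tick $(2n-1)b$ with leaders.
\end{enumerate}
\end{theorem}

Thus the $2n-1$ rounds of \cite{dv} suffice even if the length of a round is unknown. Unlike APP-STOP, these algorithms exchange entire histories and use exhaustive local search, and we do not bound their communication. In part (b), the nodes have to keep running.

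\begin{theorem}\label{t4}
Under Assumption \ref{a3}, no algorithm always makes all nodes output $\bar x$ and halt, even if the nodes have identifiers and know that $n=3$.
\end{theorem}

\section{Analysis of the stopping test}\label{s4}

\subsection{The push/pull augmented digraphs}

Fix an execution of Algorithm \ref{alg} and an epoch $e$. The guess $c_i$ is constant while $e_i=e$, and we denote it by $c_i(e)$. Node $i$ \emph{reaches} level $t$ if it computes $w_i^t$ in this epoch without becoming blocked. We then introduce a copy $(i,t)$ of node $i$.

For $t\ge1$, let $S_i^t\subseteq\Nin^i$ be the set of senders of the messages that $i$ summed at level $t$. Each node broadcasts at most once with a given stamp, so $|S_i^t|=c_i(e)$.

In the \emph{push} augmented digraph, the copy $(j,t-1)$ sends a share $1/d_j$ along each link $(j,i)$. The share goes to $(i,t)$ if that copy exists and $j\in S_i^t$. Otherwise it goes to a virtual node, which keeps it. The shares of each sender sum to one.

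The \emph{pull} augmented digraph is defined on levels $H,\ldots,T$. Let $\pi_i>0$ be the extrapolated weight of node $i$. For $t>H$, the copy $(i,t)$ pulls from each $(j,t-1)$ with $j\in S_i^t$, with weight $\pi_j/(d_j\pi_i)$. Every copy of $j$ on these levels holds the weight $\pi_j$. The test passed by $(i,t)$ therefore says that its pull weights sum to one:
\begin{equation}\label{row}
\sum_{j\in S_i^t}\frac{\pi_j}{d_j\pi_i}=1 .
\end{equation}

\subsection{Reduction to a single timescale}

The sets $S_i^t$ vary with $t$. We now select one level for each node so that the selected rows form a closed system.

\begin{lemma}\label{fold}
If some node halts in epoch $e$, there is a nonempty set $U\subseteq\cV$ such that each $i\in U$ reaches a level $t_i>H$ with $S_i^{t_i}\subseteq U$.
\end{lemma}

\begin{proof}
Let $V_0$ consist of the halting node, and put
\[
V_{s+1}=\bigcup_{i\in V_s}S_i^{T-s}\qquad(0\le s\le N-1).
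\]
By induction, every node of $V_s$ reaches level $T-s$, so these sets are well defined. The sets $U_s=V_0\cup\cdots\cup V_s$, $0\le s\le N$, are nested and have sizes between $1$ and $N$. Hence $U_{s+1}=U_s$ for some $s\le N-1$. Take $U=U_s$. For $i\in U$, choose $r\le s$ with $i\in V_r$, and set $t_i=T-r$. Then $t_i\ge T-N+1>H$ and $S_i^{t_i}\subseteq V_{r+1}\subseteq U$.
\end{proof}

\subsection{Soundness of the stopping test}

\begin{lemma}\label{sound}
If some node halts in epoch $e$, then every node $i$ enters epoch $e$, and $c_i(e)=|\Nin^i|$.
\end{lemma}

\begin{proof}
Take $U$ and $t_i$ from Lemma \ref{fold}. For $i,j\in U$, let $A_{ij}=1/d_j$ if $j\in S_i^{t_i}$, and $A_{ij}=0$ otherwise. On the push side,
\[
\mathbf 1^{\mathsf T}A=\mathbf 1^{\mathsf T}-\lambda^{\mathsf T},\qquad
\lambda_j=1-\frac{|\{i\in U: j\in S_i^{t_i}\}|}{d_j}\ge0,
\]
where $\lambda_j$ is the share of $j$ that the selected system leaves at virtual nodes. On the pull side, \eqref{row} and $S_i^{t_i}\subseteq U$ give $A\pi=\pi$ for $\pi=(\pi_i)_{i\in U}$. Therefore
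\[
\lambda^{\mathsf T}\pi=\mathbf 1^{\mathsf T}\pi-\mathbf 1^{\mathsf T}A\pi=0 .
\]
Since $\pi$ is positive, $\lambda=0$. Thus every link $(j,i)$ with $j\in U$ satisfies $i\in U$ and $j\in S_i^{t_i}$. Strong connectivity gives $U=\cV$. It follows that $S_i^{t_i}=\Nin^i$, and so $c_i(e)=|\Nin^i|$, for every $i$.
\end{proof}

\section{An illustrative example}\label{s5}

Take the ring $1\to2\to3\to1$ with $N=3$ and inputs $(0,0,3)$. Suppose that the link $(3,1)$ delivers nothing for a long time. Under ordinary push-sum, the estimates of nodes $1$ and $2$ stay at $0$, and so do all the estimates they hear of. Any fixed window of agreement eventually makes them stop with the wrong value.

Under APP-STOP, node $1$ has $c_1=1$ during this time, and its weights are $1,\frac12,\frac14,\frac18,\frac1{16}$. System \eqref{ext} forces $\sigma=\sigma/2$, so the extrapolated weight is $0$ and the node blocks. In the last epoch, after the late \textsc{hello} has arrived, all weights equal $1$ and node $1$ computes
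\[
(y_1^0,\ldots,y_1^4)=\left(0,\tfrac32,\tfrac32,\tfrac98,\tfrac{15}{16}\right).
\]
Now \eqref{ext} holds with $\beta=(\frac13,-\frac23,\frac43)$ and $\sigma=1$. Three levels later, the node halts with the correct average $1$.

\section{Conclusion}\label{s6}

Anonymous nodes in a directed network can stop with the exact average without any bound on the delays. The stopping test uses the push and pull descriptions of the same messages to show that none is missing. The necessary time is proportional to the size bound, even on networks of logarithmic diameter. Over time-varying networks, the nodes can commit to the answer but cannot all halt. We leave open the exact constant in the stopping time and the smallest possible communication cost.

\appendix

\section{Proof of Theorem \ref{t1}}\label{A}

\subsection{Preliminaries}

Let $C_{ij}=1/d_j$ for $(j,i)\in\cE$, and $C_{ij}=0$ otherwise. This matrix is column-stochastic and irreducible, with a positive diagonal. By the Perron--Frobenius theorem, $1$ is a simple eigenvalue and $C^t\to v\mathbf 1^{\mathsf T}$, where $v$ is positive and $Cv=v$. The first lemma is essentially from \cite{sundaram}.

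\begin{lemma}\label{lext}
If $s^t=[C^tz]_i$ for some $z\in\mathbb R^n$, then $\ext(s^0,\ldots,s^H)$ is defined and equals $s^\infty:=v_i\mathbf 1^{\mathsf T}z$.
\end{lemma}

\begin{proof}
Write the characteristic polynomial of $C$ as $\chi(\xi)=(\xi-1)g(\xi)$. Then $g(1)\ne0$ and $\deg g\le N-1$. Let $\beta_r$ be the coefficients of $g/g(1)$, which sum to one. By the Cayley--Hamilton theorem, $\sum_r\beta_rs^{t+r}$ does not depend on $t$. Letting $t\to\infty$ shows that it equals $s^\infty$. So \eqref{ext} is solvable.

Now let $(\beta,\sigma)$ be any solution. Both $(s^t)$ and the constant sequences satisfy the linear recurrence given by $\chi$, which has order $n\le N$. Hence so does the sequence $\sum_r\beta_rs^{t+r}-\sigma$. Its first $N$ terms vanish, so all its terms vanish. Letting $t\to\infty$ gives $\sigma=s^\infty$.
\end{proof}

The next lemma concerns only the restarts. We state it for a general computation within an epoch, so that it also applies in Appendix \ref{C}.

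\begin{lemma}\label{restart}
Suppose that the computation within an epoch has the following two properties, for some level $T_0$.
\begin{enumerate}[(i)]
\item If some node halts in epoch $e$, then every node $i$ enters $e$ with $c_i(e)=|\Nin^i|$.
\item If every node uses the messages of all its in-neighbors at each level, then no node blocks, and a node halts exactly when it reaches level $T_0$, with the correct output.
\end{enumerate}
Then there are at most $|\cE|$ epochs, and all nodes halt in the last one with the correct output. With latency $b$, they halt by time $(T_0+D+2)b$.
\end{lemma}

\begin{proof}
The largest epoch in the network increases only when a node in that epoch reads a \textsc{hello}, and then it increases by one. There are $|\cE|$ such messages. So a last epoch $e^*$ exists, and $1\le e^*\le|\cE|$.

Suppose that a node halts in epoch $e$. By (i), every node has read all its \textsc{hello} messages when it enters $e$. So epoch $e+1$ is never created, and $e=e^*$. In particular, no node halts before it has entered $e^*$ and read all its \textsc{hello} messages.

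A node that enters $e^*$ broadcasts with that stamp, and its out-neighbors are in $e^*$ once they read the message. Hence all nodes enter $e^*$. Each does so with $c_i(e^*)=|\Nin^i|$, since otherwise a later \textsc{hello} would create epoch $e^*+1$. Any $c_i(e^*)$ messages with the same stamp therefore consist of one message from each in-neighbor. By (ii) and induction on the level, all nodes reach $T_0$ and halt with the correct output.

With latency $b$, all \textsc{hello} messages are read by time $2b$, so epoch $e^*$ exists by then. All nodes enter it by time $(2+D)b$. By induction, all nodes reach level $t$ by time $(2+D+t)b$.
\end{proof}

\subsection{Completion of the proof}

Lemma \ref{sound} gives property (i). For (ii), suppose that all messages are used. Before extrapolation, the iterates are $y^t=C^tx$, coordinatewise, and $w^t=C^t\mathbf 1$. By Lemma \ref{lext}, extrapolation gives
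\[
y_i^H=nv_i\bar x,\qquad w_i^H=nv_i>0 .
\]
Since $Cv=v$, all later weight tests pass, and the output is $\bar x$. Lemma \ref{restart} with $T_0=3N-2$ proves correctness and the time bound. Each node broadcasts one \textsc{hello} and at most $3N-2$ messages per epoch, which is at most $3N|\cE|$ in total. \qed

\section{Proof of Theorem \ref{t2}}\label{B}

\subsection{Preliminaries}

We use a covering argument in the tradition of \cite{angluin,bv}. Self-loops are omitted from the descriptions below, and they always have delay one.

Fix a digraph $\cB$ with zero inputs, a digraph $\cG$ with inputs, and an integer $\tau\ge0$. Declare some links of $\cG$ \emph{slow} and the rest \emph{timely}. Let all nodes of $\cG$ update at times $0,1,2,\ldots$, with delay $1$ on timely links and delay $\tau+1$ on slow links. This execution has finite latency.

Assign to some nodes of $\cG$ a \emph{type}, which is a node of $\cB$. A node is \emph{regular} if it has a type $v$, its input is $0$, its out-degree is that of $v$, and the type map is a bijection from its timely in-neighbors to the in-neighbors of $v$ in $\cB$.

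\begin{lemma}\label{cover}
Let $t\le\tau$, and suppose that every node with a timely path of length at most $t$ to $i$ is regular. Under any algorithm, the state and the broadcasts of $i$ at time $t$ are those of its type in the lock-step execution on $\cB$.
\end{lemma}

\begin{proof}
At time $0$ these depend only on the input and the out-degree. At a time $1\le t\le\tau$, node $i$ reads exactly the messages that its timely in-neighbors sent at time $t-1$. Apply the induction hypothesis to these nodes and to $i$.
\end{proof}

\subsection{Proof of part (a)}

Let $\cB$ be the complete digraph on three nodes. In the lock-step execution, its nodes halt with output $0$ by some time $\tau$.

To build $\cG$, take a complete binary tree of depth $\tau+1$, with timely links directed toward the root. Add a hub with a link to and from every tree node, and add a link from the root to one of its children. All added links are slow. The diameter is at most $2$, and every tree node has out-degree $2$. Give input $1$ to the leaves, which are half of all nodes, and input $0$ to the rest.

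Give the root any type, and give the children of each tree node the two types different from its own. All internal tree nodes are then regular. By Lemma \ref{cover}, the root halts with output $0$, which is wrong. \qed

\subsection{Proof of part (b)}

We construct two members of $\mathcal F$ that look like the same small digraph. In the second one, distant inputs can reach a chosen node quickly only through one slow link. Let $k\ge6$ and $M=2^k$.

\emph{The base digraph.} The digraph $\cB$ has the $3k+2$ nodes $a$, $z$ and $u_j,r_j,q_j$ for $1\le j\le k$. Its links are
\begin{gather*}
a\to u_1\to\cdots\to u_k\to z\to r_k\to\cdots\to r_1\to a,\\
u_j\to r_j\quad(1\le j\le k),\qquad a\to q_1\to\cdots\to q_k\to a .
\end{gather*}
Copies of $\cB$ are indexed by superscripts, and each copied node has its original as its type.

\emph{The digraph $\cG_1$.} Take copies $1,\ldots,M$ of $\cB$, and modify them as follows.
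\begin{enumerate}[1.]
\item For $s\ge2$, replace $q_k^s\to a^s$ by $q_k^s\to a^{s-1}$. Delete $q_1^1,\ldots,q_k^1$.
\item Add a complete binary out-tree of depth $k$ with root $\rho$, and the link $a^1\to\rho$. Its nodes at depth $j-1$ have type $u_j$ for $1\le j\le k$, and its $M$ leaves have type $z$. For each $s$, replace $z^s\to r_k^s$ by a link from the $s$th leaf to $r_k^s$.
\item Add a complete binary in-tree with leaves $z^1,\ldots,z^M$. Join its root to $\rho$ by a path with $P$ new intermediate nodes. The last link of this path is the only slow link. The nodes added in this step have no type.
\end{enumerate}
Give input $1$ to all nodes of the copies $s>M/2$, and input $0$ to all other nodes.

The number of nodes is $n=M(3k+5)-k-2+P$. Choose $0\le P\le6k+3$ so that $n=L(3k+2)$ with $L$ odd. Since $5k+1\le M$,
\begin{equation}\label{size}
M(3k+2)\le n\le3M(k+2).
\end{equation}
The fraction of inputs equal to $1$ is at least $(3k+2)/(6k+12)>1/3$. All in- and out-degrees are at most $2$.

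Every typed node reaches some $z^s$ within $3k+2$ links. From any $z^s$ or untyped node, $\rho$ is reached within $k+P+1$ links. So every node reaches $\rho$ within $10k+6$ links. Conversely, $\rho$ reaches every $a^s$ within $2k+1$ links, every typed node within $3k+2$, and every node within $4k+2+P\le10k+5$. The diameter is thus at most $20k+11\le22\log n$, and $\cG_1\in\mathcal F$.

\emph{The digraph $\cG_0$.} Take $L$ copies of $\cB$, indexed by $s\in\mathbb Z_L$, with zero inputs and only timely links. Replace each link $u_1^s\to r_1^s$ by $u_1^s\to r_1^{2s}$, and each link $u_2^s\to r_2^s$ by $u_2^s\to r_2^{s+1}$. Since $L$ is odd, both index maps are bijections, so all $n$ nodes are regular.

Node $a^s$ reaches $a^{2s}$ in three links and $a^{s+1}$ in five. Let $h=\lceil\log L\rceil$. Every index equals $2^hs+f$ modulo $L$ for some $0\le f<2^h$. Following the binary digits of $f$, node $a^s$ reaches every other node of type $a$ within $8h$ links. Every node reaches a node of type $a$ within $k+1$ links, and is reached from one within $2k+1$. The diameter is at most $8h+3k+2\le12\log n$, and $\cG_0\in\mathcal F$.

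\emph{The comparison.} In $\cG_1$, all nodes of the out-tree and of the copies $s\le M/2$ are regular. Indeed, the modifications preserve their out-degrees, each replaced incoming link is replaced by one from a node of the same type, and the only timely in-neighbor of $\rho$ is $a^1$.

Untyped nodes have no timely path to $a^1$. A shortest timely path to $a^1$ from a copy $s>M/2$ does not enter the out-tree, whose only timely entrance is from $a^1$. It therefore passes through $a^{M/2},a^{M/2-1},\ldots,a^1$, with $k+1$ links between consecutive ones. Its length exceeds
\[
\tau:=(M/2-1)(k+1)\ \ge\ \frac{31}{64}M\cdot\frac78(k+2)\ \ge\ \frac n8,
\]
where the last inequality uses \eqref{size}.

By Lemma \ref{cover}, node $a^1$ of $\cG_1$ and the nodes of type $a$ in $\cG_0$ have the same states through time $\tau$. If the latter halted by then, their output would be $0$, and $a^1$ would be wrong in $\cG_1$. So the lock-step execution on $\cG_0$ takes time more than $n/8$.

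Finally, \eqref{size} shows that $n\le1536$ for $k=6$, and that $n$ grows by a factor less than $3$ when $k$ increases by one. The largest $k$ with $n\le N$ therefore gives $n\ge N/3$. \qed

\section{Proof of Theorem \ref{t3}}\label{C}

\subsection{A test that tolerates missing messages}

A \emph{partial run} takes place on a sequence of strongly connected digraphs, one per round. Each node has \emph{views} at an initial segment of the levels $0,1,\ldots$, possibly empty. Its view at level $0$ is its input and its leader flag. Its view at level $t\ge1$ consists of three items: its view at level $t-1$, called the \emph{parent}; its out-degree in round $t$; and the multiset of level-$(t-1)$ views of some subset of its in-neighbors in round $t$. The links from this subset are \emph{used}. A run is \emph{complete} if all nodes have views at all levels and all links are used.

Put $R=N$ in the case of a size bound, and $R=m$ in the case of leaders. A node \emph{accepts} at level $R+m-1$ if its view equals the view of a node in some complete run on $m$ nodes, called the \emph{candidate}. In the case of leaders, the candidate must have exactly $\ell$ leaders. The node then outputs the candidate's average. The search is finite, since the proof below shows that all inputs of a candidate appear in the view.

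The credit and the minimum-ratio count in the following proof are due to Di Luna and Viglietta \cite[Section 3.1]{dv}, who treat complete runs with leaders. What we add is that unused messages can only decrease one side of their count, so that equality also certifies that all links are used.

\begin{lemma}\label{views}
If a node of a partial run accepts, then the candidate has the true average, and in some round every link is used. In the case of leaders, $m=n$.
\end{lemma}

\begin{proof}
Let $W_t$ be the set of level-$t$ views in the candidate. For $v\in W_t$, let $\tilde a(v)$ and $a(v)$ count the nodes with view $v$ in the candidate and in the partial run, respectively.

Trace the accepted view backward in the candidate. By strong connectivity, the set of nodes that contribute to it grows in each round until it contains all $m$ nodes. So for $t\le R$, every $v\in W_t$ is nested in the accepted view. It therefore occurs in the partial run, and $a(v)\ge1$. If $v_1,\ldots,v_h\in W_t$ are the children of $u\in W_{t-1}$, then $h\ge1$ and
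\begin{equation}\label{child}
\sum_j\tilde a(v_j)=\tilde a(u),\qquad\sum_ja(v_j)\le a(u).
\end{equation}

Define the credit $\psi(v)=a(v)-1$ in the case of a size bound, and $\psi(v)=\min\{a(v)-1,\tilde a(v)\}$ in the case of leaders. In the latter case, the leader views of a level have total $\tilde a$ equal to $\ell$ and total $a$ at most $\ell$. Hence each level has a view with $a\le\tilde a$. In both cases, the total credit of $W_0$ is at most $R-1$.

By \eqref{child}, the children of a view have no more credit in total than the view itself. Credits are nonnegative integers through level $R$. So there is a round $1\le r\le R$ in which every $u\in W_{r-1}$ passes all its credit to its children.

Let $\alpha$ be the minimum of $a/\tilde a$ on $W_r$, and let $Z$ be the set of minimizers. Take $v\in Z$ with parent $u$. We claim that $\psi(u)=a(u)-1$. This is the definition in the case of a size bound. In the case of leaders, $\alpha\le1$ gives $\psi(v)<\tilde a(v)$, so the children's total $\psi(u)$ is less than $\tilde a(u)$, and the claim follows. Consequently,
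\[
a(u)-1=\sum_j\psi(v_j)\le\sum_ja(v_j)-h\le a(u)-h .
\]
Thus $v$ is the only child of $u$, and the same nodes hold $u$ and $v$, in both runs.

Let $Q$ be the set of parents of $Z$. Let $S$ be the nonempty set of nodes of the partial run with a view in $Z$, or equivalently in $Q$. For $w\in W_r$, let $d(w)$ be its recorded out-degree, and let $\mu(w)$ count the members of its multiset that lie in $Q$. The number of round-$r$ links with sender in $S$ is
\[
\sum_{v\in Z}d(v)a(v)=\alpha\sum_{v\in Z}d(v)\tilde a(v)
=\alpha\sum_{w\in W_r}\mu(w)\tilde a(w)\le\sum_{w\in W_r}\mu(w)a(w).
\]
The second equality holds because the candidate uses all its links. The last sum counts only those links from $S$ that are used by nodes with views in $W_r$, so it cannot exceed the first sum.

Equality therefore holds. Every link from $S$ is used, and its receiver has a view $w\in W_r$ with $a(w)=\alpha\tilde a(w)$. That receiver lies in $S$. By strong connectivity, $S=\cV$, and every link of round $r$ is used. Since $a\ge1$ on $W_r$, we also get $Z=W_r$. Hence $a=\alpha\tilde a$ on a level that accounts for all nodes of both runs, and the averages agree. With leaders, $\ell=\alpha\ell$, so $m=n$.
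\end{proof}

\subsection{Completion of the proof}

For (a), keep the \textsc{hello} messages, epochs and stamps of Algorithm \ref{alg}. At each level, a node forms its view from $c_i$ messages. It halts if it accepts, and otherwise broadcasts the view. Each epoch is a partial run. By Lemma \ref{views}, acceptance implies that every node $i$ uses $|\Nin^i|$ messages in some round, which gives property (i) of Lemma \ref{restart}. Acceptance can occur only at level $2n-1$. In a complete run it does occur there, because the run is its own candidate. So (ii) holds with $T_0=2n-1$, and Lemma \ref{restart} applies.

For (b), run one instance for each integer $\beta\ge1$. In instance $\beta$, a node forms its level-$t$ view at tick $t\beta$ from the level-$(t-1)$ messages of that instance that have arrived, and broadcasts it. One broadcast at tick $0$ serves all instances, and each later tick involves only finitely many instances. Every instance is a partial run on $\cG^0,\cG^\beta,\cG^{2\beta},\ldots$. By Lemma \ref{views}, a node may output the first average that it accepts in any instance. Instance $b$ is complete, so every node accepts by level $N+n-1$, or $2n-1$ with leaders, of that instance. \qed

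\section{Proof of Theorem \ref{t4}}\label{D}

The proof resembles the impossibility of termination under message loss \cite{koo}. No message is lost here. Instead, the network routes its links through a node that has halted.

Suppose that a correct halting algorithm exists. Let $\mathcal R$ be the ring $1\to2\to3\to1$, and let $i^-$ and $i^+$ be the predecessor and successor of $i$ in $\mathcal R$. We use only $\mathcal R$ and its reverse, which have the same out-degrees. Self-loops always have delay one and are ignored. All inputs are $0$ until the last step.

A \emph{pattern} is a run on the constant digraph $\mathcal R$ in which only finitely many messages are ever read. Every finite prefix of a pattern extends to an execution satisfying Assumption \ref{a3}: deliver all outstanding messages at the next tick, and give later messages delay one.

Let $E$ be the execution on $\mathcal R$ in which node $i$ reads all its outstanding messages at the ticks congruent to $i$ modulo $3$, and reads nothing at other ticks. It satisfies Assumption \ref{a3} with $b=3$. Call $(\tau,i)$ \emph{final} if some pattern agrees with $E$ through tick $\tau$, lets only $i$ read messages after tick $\tau$, and makes $i$ halt. Since all nodes halt in $E$, some pair is final.

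\emph{If $(\tau,i)$ is final, then so is $(\tau,i^-)$.} Take a pattern for $(\tau,i)$, and a tick $h\ge\tau$ by which $i$ has halted. Define an execution $E'$ that follows the pattern through tick $h$ and delivers all outstanding messages at tick $h+1$. From tick $h+1$ on, it uses the reversed ring with delay one. It satisfies Assumption \ref{a3}, so $i^-$ halts in $E'$. In the reversed ring, the only in-neighbor of $i^-$ is the halted node $i$. Hence $i^-$ reads only messages that $i^+$ sent along $\mathcal R$ by tick $h$.

Now consider the pattern that agrees with $E$ through tick $\tau$, and whose only later deliveries are the outstanding messages to $i^-$, at tick $h+1$. Node $i^+$ reads nothing at ticks $\tau+1,\ldots,h$, either in this pattern or in $E'$. So it sends the same messages in both through tick $h$. Node $i^-$ therefore makes the same observations in both at every tick, and it halts. This proves the claim.

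Applying the claim twice shows that if $(\tau,i)$ is final, then $(\tau,j)$ is final for every $j$. If $\tau\ge1$, choose $j\equiv\tau\pmod3$. Only $j$ reads at tick $\tau$ of $E$, so $(\tau-1,j)$ is final. By induction, $(0,i)$ is final for some $i$.

In a pattern for $(0,i)$, node $i^-$ never reads a message. Node $i$ therefore halts at the same tick, with the same output, if we change the input of $i^+$ to $1$. The two prefixes up to that tick extend to executions satisfying Assumption \ref{a3}, and their averages differ. This is a contradiction. \qed

\end{document}
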